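# The critical probing period for continuous data-driven control of unknown switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online data-driven controllers for unknown switched linear systems often inject an auxiliary signal. We ask whether this signal is needed for stability, and how rich it must be. We consider sliding-window laws that are continuous in the input-state data, are driven by a finite-valued signal, and must work from every initial window and initial time. For single-input systems with $n$ states, every given compact set of controllable modes can be stabilized under sufficiently slow unknown switching if and only if the signal has no arbitrarily long segments of period at most $n$. When this condition fails, two modes defeat every such law. When it holds, we obtain exponential input-to-state stability. With several inputs the threshold is the same, provided that the number of modes is bounded and the law is drawn at random, with an arbitrarily small failure probability. For a given finite set of controllable modes with any number of inputs, we also give an exact algebraic test for the existence of a continuous controller of any prescribed period.

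## 1 Introduction

Data-driven control builds feedback laws from measured trajectories. For linear systems, much of the theory rests on the lemma of Willems *et al.* [2], by which one persistently exciting experiment describes the whole system, and on the design formulas derived from it [3].

One experiment is not enough when the dynamics change during operation. Rotulo, De Persis and Tesi [1] treat a plant that switches among unknown controllable modes at unknown instants. They recompute a gain $K(k)$ from a sliding window of data and apply
$$u(k)=K(k)x(k)+\varepsilon(k)\|x(k)\|,$$
where the auxiliary input $\varepsilon$ keeps the window informative. They prove exponential stability for noise-free data and slow switching. A related scheme based on online mode detection is given in [4].

The proof in [1] depends on the auxiliary input, but it is not clear that the problem does. Persistent excitation is necessary if one fixed input is to reveal every controllable system [5], and shorter experiments exist if the input is chosen online [6]. Stabilization, however, does not require identification, and a nonlinear feedback might produce its own excitation. Adaptive designs typically rely on external excitation [7], on switching logic [8,9], or on a convex set of admissible models [10,11]. To our knowledge, it has not been determined how much external excitation is needed when the last two are unavailable.

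A related line of work concerns simultaneous stabilization. For linear time-invariant controllers, the case of two plants is decided by a sign condition called parity interlacing [12], while no rational test exists for three [13]. Any finite family can be stabilized by a linear periodic controller whose period grows with the family [14]. Continuous nonlinear feedback gives simultaneous Lyapunov stability, and asymptotic stability if it is time-varying [15]. Obstructions to continuous feedback based on the topological degree go back to Brockett [16] and to Krasnosel'skii and Zabreiko [17].

*Our contribution*

We study control laws that depend continuously on the data and must work from every initial window. The *period* of an auxiliary signal is the least $q$ for which it contains arbitrarily long $q$-periodic segments. The results are as follows.

1. **Excitation is necessary.** For each $q\le n$ there are two controllable modes with $n$ states that no continuous $q$-periodic controller, of any dimension, renders ultimately bounded.
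2. **The critical period is $n+1$.** With one input, every finite-valued signal of period at least $n+1$ suffices for every given compact set of controllable modes. The closed loop is exponentially input-to-state stable under slow switching. With $m$ inputs the same threshold holds for a randomized design and a bounded number of modes, and period $m(n+1)$ suffices without either restriction. For scalar input-output models of order $r$, the threshold is $2r$.
3. **For a given finite set of modes there is an exact test.** A continuous controller of period $p$ exists if and only if every pair of modes passes two sign tests, at periods $p$ and $2p$. The case $p=1$ says exactly when the auxiliary signal can be dropped.

The negative results do not apply to discontinuous laws, such as the rank test that selects $\varepsilon$ in [1]. The windows and dwell times in the positive results come from compactness arguments and may be long.

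Section 2 states the problem. Section 3 introduces a continuous learning mechanism, and Section 4 proves the three results. Section 5 contains case studies and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries and problem statement

### 2.1 Notation

Intervals of time are integer intervals, and $S$ is the forward shift. We write $z=(x,u)\in\mathbb R^{n+m}$. A *mode* is a pair $\theta=(A,B)$. A sequence of samples is *consistent with* $\theta$ if $x(k+1)=Ax(k)+Bu(k)$ whenever these samples belong to it. If a continuous self-map $\Psi$ of a Euclidean space has a bounded zero set, $\deg\Psi$ is its Brouwer degree on a large ball.

Given $\Lambda>1$, a map $f$ is *$\Lambda$-homogeneous* if $f(\Lambda s)=\Lambda f(s)$. If $f$ is also continuous, with a closed cone as its domain, then $\|f(s)\|/\|s\|$ is bounded and $f$ has a continuous $\Lambda$-homogeneous extension to the whole space. This follows from Tietze's theorem applied to $f(s)/\|s\|$ on the compact space of nonzero vectors modulo $s\sim\Lambda s$. The same holds with an additional compact parameter. We call this *homogeneous extension*.

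### 2.2 Excitation, degree and input reduction

**Lemma 1** [2, Cor. 2]. *Let $z(0),\dots,z(N-1)$ be consistent with a controllable mode. Suppose that the input is persistently exciting of order $n+1$, that is, the vectors $(u(k),\dots,u(k+n))$, $k\in[0,N-n-1]$, span $\mathbb R^{m(n+1)}$. Then $z(0),\dots,z(N-1)$ span $\mathbb R^{n+m}$.*

The next fact is a form of Browder's asymptotic fixed point theorem, see [17,21]. Its short proof is recalled in the Appendix.

**Lemma 2.** *Let $P$ be a continuous self-map of a Euclidean space. If all orbits of $P$ eventually remain in one fixed ball, then $\deg(\mathrm{id}-P)=1$.*

The substitution $u=Fx+gv$, with scalar $v$, turns $\theta$ into the *reduced mode* $(A+BF,Bg)$. Let $\Delta_\theta(F,g)$ be the determinant of its controllability matrix. By Heymann's lemma [20], $\Delta_\theta$ is a nonzero polynomial whenever $\theta$ is controllable.

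### 2.3 Problem formulation

Consider the switched system
$$x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\qquad (A(k),B(k))\in\mathcal M, \tag{1}$$
where $w$ is a disturbance. The switching has *dwell time* $\tau$ if consecutive switching instants are at least $\tau$ apart. The following assumption is in force throughout.

**Assumption 1.** $\mathcal M$ is a compact set of controllable modes.

The designer knows $\mathcal M$, but not the modes that actually occur or the switching instants. The controller holds the window
$$d(k)=\big(z(k-T),\dots,z(k-1),x(k)\big)$$
and receives an *auxiliary signal* $\omega$, which is a sequence on $\mathbb Z$ with finitely many values. A *continuous law driven by $\omega$* has the form
$$u(k)=\kappa\big(\omega(k-T_0),\dots,\omega(k),\,d(k)\big), \tag{2}$$
where $\kappa$ is continuous in $d$ and the integers $T,T_0$ are free.

**Definition 1.** The law (2) *stabilizes* $\mathcal M$ if there are $\tau,c,\gamma>0$ and $\alpha\in(0,1)$ such that
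$$\|d(k)\|\le c\,\alpha^{k-k_0}\|d(k_0)\|+\gamma\max_{k_0\le j<k}\|w(j)\| \tag{3}$$
for all $k>k_0$, all initial windows $d(k_0)$, all $w$, and all switching in $\mathcal M$ with dwell time $\tau$.

Allowing every initial window is essential, because a prescribed initialization can encode a clock. It is also natural: if the window records the input actually applied, a short burst of process and actuator disturbances can produce any window.

**Definition 2.** The *period* $p(\omega)$ is the least $q\ge1$ such that $\omega(k+q)=\omega(k)$ on arbitrarily long intervals. If there is no such $q$, then $p(\omega)=\infty$.

For a periodic signal this is the usual minimal period. A *limit signal* of $\omega$ is a sequence all of whose finite segments occur in $\omega$. If $p(\omega)=q<\infty$, some limit signal is $q$-periodic, by the pigeonhole principle. Since (3) is uniform in $k_0$, it remains valid when $\omega$ is replaced by a limit signal.

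**Problem 1.** Determine the auxiliary signals for which a stabilizing continuous law exists.

## 3 Online data-driven control

A continuous law cannot jump from probing to control. It must apply intermediate inputs on windows that are barely informative, and the closed loop may stay among such windows forever. We make the transition with a parameter $t\in[0,1]$ that can rise at once but falls slowly. It will then be enough to examine constant values of $t$.

Fix $N\ge1$ and $\Lambda>1$, and define the *short window* $s(k)=(z(k-N),\dots,z(k-1),x(k))$.

**Definition 3.** A *tuning path* consists of a continuous function $\mathcal I(s)\ge0$ on short windows and a continuous map $H(a,t,\theta,s)\in\mathbb R^m$. The latter is defined for values $a$ of $\omega$, $t\in[0,1]$, $\theta\in\mathcal M$, and $s$ consistent with $\theta$. We require that:

- (a) $\mathcal I(cs)=c\,\mathcal I(s)$ for $c>0$, and $\mathcal I(s)=0$ if $s$ is consistent with two different modes of $\mathcal M$;
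- (b) $H$ is $\Lambda$-homogeneous in $s$, and $H(a,0,\theta,s)$ does not depend on $\theta$.

A *trap* is a bounded trajectory on $k\le0$, consistent with some $\theta\in\mathcal M$ and with $s(0)\neq0$, such that for a constant $t$ and a limit signal $\omega^*$,
$$u(k)=H(\omega^*(k),t,\theta,s(k))\quad\text{for all }k<0,$$
and either $t=1$ or $\mathcal I(s(k))=0$ for all $k<0$.

By (b) and compactness, there is $C\ge1$ such that $\|H\|\le C\|s\|$ and
$$\|s(k+1)\|\le C\|s(k)\| \tag{4}$$
along noise-free trajectories controlled by $H$. In particular, $s(k)\ne0$ for all $k\le0$ in a trap.

**Lemma 3.** *Suppose that there are no traps. Then there is an integer $L\geq1$ with the following property. Let a trajectory be consistent with $\theta\in\mathcal M$, and suppose that for each $k\in[k_0,k_0+L-1]$:*

- *$u(k)=H(\omega(k),t(k),\theta,s(k))$, where $|t(k)-t(k_0)|\le1/L$;*
- *$t(k)=1$ or $\mathcal I(s(k))\le\|s(k)\|/L$.*

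*Then $\|s(k_0+L)\|\le\|s(k_0)\|/2$.*

**Proof.** See the Appendix. ∎

Choose a multiple $J$ of $L$ so large that
$$C^{3L^2}\,2^{3L-J/L}\le1/2, \tag{5}$$
and put $T=N+J$. A window $d$ contains short windows $s_0,\dots,s_J$, of which $s_0$ is the most recent. For $s_0\neq0$ define
$$t(d)=\max_{0\le j\le J}\left(\min\left\{1,\frac{L\,\mathcal I(s_j)}{\max\{\|s_j\|,\,C^{-j}\|s_0\|\}}\right\}-\frac jJ\right)\in[0,1], \tag{6}$$
and set $t(d)=0$ if $s_0=0$. If $d$ is consistent with $\theta\in\mathcal M$, let
$$\kappa(a,d)=H(a,t(d),\theta,s_0). \tag{7}$$

This is well defined, because $t(d)=0$ whenever two modes are consistent with $d$. It is also continuous. Indeed, let $d_i\to d$, with consistent modes $\theta_i$. Every limit point of $\theta_i$ is consistent with $d$, the function (6) is continuous where $s_0\ne0$, and $\|H\|\le C\|s_0\|$ covers the remaining points. The consistent windows form a closed cone, and we define $\kappa$ elsewhere by homogeneous extension.

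**Theorem 1.** *If the tuning path has no traps, the law $u(k)=\kappa(\omega(k),d(k))$ stabilizes $\mathcal M$.*

**Proof.** By homogeneity there is $C_1\geq1$ such that, under any switching,
$$\|d(k+1)\|\le C_1\|d(k)\|+\|w(k)\|. \tag{8}$$

First let $w=0$ and let the mode be constant from time $k_0$. For $k\ge k_0+T$ the window is consistent, so (7) and (4) apply. If $s$ vanishes at such a time, it stays zero. As long as $s\ne0$, and for $k\ge k_0+T+J$, inequality (4) shows that the denominator in (6) is $\|s_j\|$. Hence
$$t(k):=t(d(k))=\max_{0\le j\le J}\big(\iota(k-j)-j/J\big),\qquad \iota(k)=\min\Big\{1,\frac{L\,\mathcal I(s(k))}{\|s(k)\|}\Big\}.$$

Since $t(k)\ge\iota(k)$, the second condition of Lemma 3 holds. Moreover $t(k+1)\ge t(k)-1/J$. Over $J$ consecutive instants, $t$ therefore decreases by at most $1$ in total, and its total variation is at most $3$.

Divide these instants into $J/L$ blocks of length $L$. At most $3L$ blocks violate the first condition of Lemma 3, and each of them multiplies $\|s\|$ by at most $C^L$. Each other block multiplies it by at most $1/2$. By (5), $\|s(k+J)\|\le\|s(k)\|/2$. Together with (8), this gives
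$$\|d(k)\|\le c_0\,\alpha_0^{k-k_0}\|d(k_0)\|,$$
with $c_0\ge1$ and $\alpha_0<1$ independent of the mode and of $k_0$.

Now choose $\tau$ with $c_0^2\alpha_0^\tau\le1/4$. Under dwell time $\tau$, any $\tau$ consecutive steps contain at most one switch. Thus $\|d(k+\tau)\|\le\|d(k)\|/4$ when $w=0$.

The $\tau$-step map is continuous in the window, the disturbances and the modes. It depends on finitely many values of $\omega$, and it is $\Lambda$-homogeneous in $(d,w)$. Let $\bar w$ be the largest norm of $w$ during these steps. Uniform continuity on $1\le\|d\|\le\Lambda$ gives $\eta>0$ such that $\|d(k+\tau)\|\le\|d(k)\|/2$ whenever $\bar w\le\eta\|d(k)\|$. In the opposite case, (8) bounds $\|d(k+\tau)\|$ by $\gamma_0\bar w$ for a constant $\gamma_0$. So in all cases
$$\|d(k+\tau)\|\le\tfrac12\|d(k)\|+\gamma_0\bar w .$$
Iterating, and using (8) at intermediate times, yields (3). ∎

## 4 Stabilizability analysis

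### 4.1 An obstruction

Let $M_\theta(\lambda)=[\,\lambda I-A,\ -B\,]$. By controllability, this matrix has full row rank for every $\lambda\in\mathbb C$.

**Definition 4.** Two modes $\theta,\theta'$ are *$q$-opposed* if there are matrices $R(\lambda)$ such that
$$M_\theta(\lambda)=R(\lambda)M_{\theta'}(\lambda)\ \text{ whenever }\lambda^q=1,\qquad \prod_{\lambda^q=1}\det R(\lambda)<0. \tag{9}$$

The first condition says that the two modes have the same $q$-periodic trajectories. Each $R(\lambda)$ is then unique and invertible, and $R(\bar\lambda)=\overline{R(\lambda)}$. Hence the product is real, and only $\lambda=\pm1$ can affect its sign.

For $m=1$ the test is simple. The vector
$$\nu_\theta(\lambda)=\big(\operatorname{adj}(\lambda I-A)B,\ \det(\lambda I-A)\big)$$
of signed maximal minors spans $\ker M_\theta(\lambda)$. Thus $R(\lambda)$ exists exactly when $\nu_\theta(\lambda)$ and $\nu_{\theta'}(\lambda)$ are proportional, and then
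$$\nu_\theta(\lambda)=\det R(\lambda)\,\nu_{\theta'}(\lambda). \tag{10}$$

The obstruction applies to all *continuous $q$-periodic controllers*
$$\xi(k+1)=f(k,\xi(k),x(k)),\qquad u(k)=h(k,\xi(k),x(k)), \tag{11}$$
where $\xi$ has any finite dimension and $f,h$ are continuous and $q$-periodic in $k$. These include the laws (2) with $q$-periodic $\omega$. They also include continuous recursive estimators confined to a closed convex set, after composing with the projection onto that set.

We say that (11) renders a mode *ultimately bounded* if, for $w=0$, all solutions $(x,\xi)$ eventually remain in one fixed ball.

**Theorem 2.** *No continuous $q$-periodic controller renders both of two $q$-opposed modes ultimately bounded.*

**Proof.** On the finite-dimensional space of $q$-periodic sequences $(x,\xi,u)$, define
$$\Psi_\theta(x,\xi,u)(k)=\begin{bmatrix}x(k)-Ax(k-1)-Bu(k-1)\\ \xi(k)-f(k-1,\xi(k-1),x(k-1))\\ u(k)-h(k,\xi(k),x(k))\end{bmatrix}.$$
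Its zeros are the $q$-periodic solutions of the closed loop. We claim that ultimate boundedness implies $\deg\Psi_\theta=1$.

Order the blocks of variables, and likewise those of $\Psi_\theta$, as
$$\zeta=(x(0),\xi(0)),\quad u(0),\quad (x(1),\xi(1)),\quad u(1),\quad\dots,\quad u(q-1).$$
Let $e$ collect all blocks of $\Psi_\theta$ except the first. The map $(x,\xi,u)\mapsto(\zeta,e)$ adds to each block a continuous function of the earlier ones. It is therefore a homeomorphism isotopic to the identity.

In the new variables, $\Psi_\theta=(\zeta-P(\zeta,e),\,e)$, where $P(\cdot,0)$ is the $q$-step map of the closed loop. The homotopy $(\zeta-P(\zeta,te),\,e)$, $t\in[0,1]$, has a bounded zero set that does not depend on $t$. Hence $\deg\Psi_\theta=\deg(\mathrm{id}-P(\cdot,0))$, which equals $1$ by Lemma 2.

Now let $\theta,\theta'$ be $q$-opposed. Let $\mathbf R$ be the real operator on $q$-periodic sequences in $\mathbb R^n$ that multiplies the Fourier coefficient of $\lambda^k$ by $R(\lambda)$. By (9), $\Psi_\theta=\operatorname{diag}(\mathbf R,I,I)\Psi_{\theta'}$ and $\det\mathbf R<0$. So $\deg\Psi_\theta=-\deg\Psi_{\theta'}$, and the two degrees cannot both be $1$. ∎

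**Lemma 4.** *For all $m\ge1$ and $1\le q\le n$, there are two controllable $q$-opposed modes with $n$ states and $m$ inputs.*

**Proof.** See the Appendix. ∎

**Remark 1.** The obstruction also limits the performance for nearby modes. Let $\theta,\theta'$ be $q$-opposed, and let a continuous law with $q$-periodic $\omega$ satisfy (3) for $\theta$ and a third mode $\theta''$. Then $\gamma\ge1/\|[A'-A'',\,B'-B'']\|$. Otherwise, treating the difference between $\theta'$ and $\theta''$ as a disturbance, the small-gain argument shows that all solutions for $\theta'$ tend to zero. This contradicts Theorem 2.

### 4.2 The critical period

To use a general auxiliary signal, we extract well-spaced instants from it. The next lemma is a version of Krieger's marker lemma [19].

**Lemma 5.** *Let $p(\omega)\ge r\ge2$. One can mark a set of instants, unbounded in both directions, with consecutive gaps in $[r,2r-1]$. Whether $k$ is marked is a fixed function of $\omega(k-T_0),\dots,\omega(k)$, for some $T_0$.*

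**Proof.** See the Appendix. ∎

**Theorem 3.** *Let $\omega$ be an auxiliary signal.*

1. *If $p(\omega)\le n$, there is a set of two controllable modes that no continuous law driven by $\omega$ stabilizes.*
2. *If $p(\omega)\ge m(n+1)$, every compact set $\mathcal M$ of controllable modes is stabilized by a continuous law driven by $\omega$.*
3. *Let $p(\omega)\ge n+1$. For every such $\mathcal M$, every $\ell\ge1$ and every $\beta>0$, a continuous law driven by $\omega$ can be drawn at random so that each subset of $\mathcal M$ with at most $\ell$ modes is stabilized with probability at least $1-\beta$.*

*In particular, for $m=1$, all compact sets of controllable modes admit a stabilizing continuous law driven by $\omega$ if and only if $p(\omega)\ge n+1$.*

**Proof.** *Part 1.* Let $q=p(\omega)$ and take the pair from Lemma 4. A stabilizing law still satisfies (3) when driven by a $q$-periodic limit signal. This contradicts Theorem 2.

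*Part 2.* Apply Lemma 5 with $r=m(n+1)$. For $j\in[1,m]$, let $\varepsilon(k)$ be the $j$-th unit vector of $\mathbb R^m$ if $k-(j-1)(n+1)$ is marked. Let $\varepsilon(k)=0$ at all other instants. The impulses of $\varepsilon$ are at least $n+1$ apart, and each unit vector occurs among any $2r$ consecutive values. Limit signals of $\varepsilon$ share these properties.

We use Theorem 1 with $\varepsilon$ as the auxiliary signal and $N=2r+2n$. Let $\mathcal I(s)$ be the smallest singular value of the $(n+m)\times N$ matrix of samples $z$ in $s$. Let $K_\theta$ be the LQR gain with unit weights, which is continuous in $\theta$. Set
$$H(\varepsilon,t,\theta,s)=tK_\theta x+\delta\,\varepsilon\,\|s\|,$$
where $x$ is the last state in $s$ and $\delta>0$. Conditions (a) and (b) hold, since samples of full rank determine the mode. It remains to exclude traps.

In a trap, $v=u-tK_\theta x$ is a train of impulses with positive amplitudes. Any $N$ consecutive values of $v$ contain an impulse in each direction with $n$ zeros on both sides. They are therefore persistently exciting of order $n+1$. Lemma 1, applied to the controllable pair $(A+tBK_\theta,B)$, gives $\mathcal I(s(k))>0$. This excludes $t<1$.

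For $t=1$, the trap is a bounded trajectory of the Schur stable system $A+BK_\theta$ driven by $v$. Hence
$$\sup_{k\le0}\|s(k)\|\le c_1\sup_{k<0}\|v(k)\|\le c_1\delta\sup_{k\le0}\|s(k)\|,$$
where $c_1$ is uniform on $\mathcal M$. Choosing $\delta<1/c_1$ excludes this case as well.

*Part 3.* Draw the entries of $(F,g)$ independently and uniformly from $[-1,1]$. The functions $\theta\mapsto\Pr(|\Delta_\theta|\le1/i)$ are upper semicontinuous and decrease to zero as $i\to\infty$. By Dini's theorem, one of them is at most $\beta/\ell$ on all of $\mathcal M$. Fix this $i$.

Let $\mathcal M'$ be the set of reduced modes with $\theta\in\mathcal M$, entries of $(F,g)$ in $[-1,1]$, and $|\Delta_\theta(F,g)|\ge1/i$. This is a compact set of controllable single-input modes. By Part 2, a continuous law for $v$ stabilizes it.

Apply $u=Fx+gv$, reading past values of $v$ from the window as $g^\top(u-Fx)/\|g\|^2$. This law is continuous, and it stabilizes every subset of $\mathcal M$ whose reduced modes lie in $\mathcal M'$. For a subset with at most $\ell$ modes, that event has probability at least $1-\beta$. ∎

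**Remark 2.** In Part 2 the extension of (7) can be made explicit:
$$u(k)=t(d(k))\,\bar K(\hat\theta(k))\,x(k)+\delta\,\varepsilon(k)\|s(k)\|.$$
Here $\hat\theta(k)$ is a least-squares estimate from $d(k)$, and $\bar K$ is any bounded continuous extension of $\theta\mapsto K_\theta$ from $\mathcal M$. The law is continuous because the data have full rank wherever $t(d)>0$. It has the structure proposed in [1], with a confidence factor on the gain and with $\|s(k)\|$ in place of $\|x(k)\|$.

**Remark 3.** Randomization cannot be removed from Part 3 when $m>n+1$. Take a controllable single-input pair $(A,b)$ with $1$ as an eigenvalue of $A$, and let $\theta_c=(A,bc^\top)$ for $c\in\mathbb R^m$. Suppose that a continuous law of period $q<m$ stabilizes $\{\theta_c:\|c\|=1\}$.

For $\|c\|\le1$, a $q$-periodic solution for $\theta_c$ is also a solution for some $\theta_{c'}$ with $\|c'\|=1$, since we may add to $c$ any vector orthogonal to its $q$ inputs. That solution is therefore zero. By homotopy, $\deg\Psi_{\theta_0}=1$. But the range of $\Psi_{\theta_0}$ lies in a hyperplane, so its degree is $0$. The threshold for deterministic laws thus lies between $\max\{n+1,m\}$ and $m(n+1)$.

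### 4.3 An exact test for a finite set of modes

For a finite set $\mathcal M$, opposition is the only obstruction.

**Theorem 4.** *Let $\mathcal M$ be a finite set of controllable modes and let $p\ge1$. The following are equivalent.*

1. *Some continuous $p$-periodic controller (11) renders every mode of $\mathcal M$ ultimately bounded.*
2. *No two modes of $\mathcal M$ are $p$-opposed or $2p$-opposed.*
3. *Some continuous law driven by $\omega(k)=k\bmod p$ stabilizes $\mathcal M$.*

The proof builds a tuning path on the trajectories that fail to reveal the mode. We first introduce the notation for $m=1$.

Let $Q$ be a nonzero real polynomial divisible by $\lambda^{2p}-1$. For $\rho\ge1$, let $V_\rho$ be the space of real sequences $z(k)=\sum z_\lambda\lambda^k$, where the sum runs over the roots of $Q$ of modulus $\rho$. Only finitely many of these spaces are nonzero. Let $V_\rho^\theta$ be the subspace consistent with $\theta$. Put $\Phi=S^p$, fix stabilizing gains $K_\theta$, and define
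$$D_\theta z=\big(u(k)-K_\theta x(k)\big)_{k=0}^{p-1}\in\mathbb R^p .$$

**Lemma 6.** *Let $m=1$ and let condition 2 of Theorem 4 hold. There is $\Lambda>1$ such that, for each $\rho\ge1$, there are continuous maps $G_\theta:[0,1]\times V_\rho^\theta\to\mathbb R^p$, $\theta\in\mathcal M$, that are $\Lambda$-homogeneous in $z$ and satisfy:*

- *(a) $G_\theta(0,z)=G_{\theta'}(0,z)$ for $z\in V_\rho^\theta\cap V_\rho^{\theta'}$;*
- *(b) $G_\theta(1,z)=D_\theta z$;*
- *(c) for each $t$ and each $z\ne0$, there is $j\in\mathbb Z$ with $G_\theta(t,\Phi^jz)\ne0$.*

**Proof.** See the Appendix. ∎

**Proof of Theorem 4.** Clearly 3 implies 1. A $p$-periodic controller is also $2p$-periodic, so 1 implies 2 by Theorem 2. We prove that 2 implies 3 in four steps.

*Step 1: reduction to one input.* Reduction replaces $M_\theta(\lambda)$ by $M_\theta(\lambda)W$, where $W=\begin{bmatrix}I&0\\F&g\end{bmatrix}$.

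Suppose that $\lambda^{2p}=1$ and that $M_\theta(\lambda)$, $M_{\theta'}(\lambda)$ have different kernels. Stacked together, they have rank at least $n+1$. The product of the stacked matrix with a generic complex $(n+m)\times(n+1)$ matrix has rank $n+1$, and a generic matrix is column-equivalent to one of the form $W$. So some minor of order $n+1$ of the product with $W$ is a nonzero polynomial in $(F,g)$.

Choose a real $(F,g)$ at which these finitely many minors and all the $\Delta_\theta$ are nonzero. The reduced modes are controllable. Their kernels at a $2p$-th root of unity agree only if the original kernels do, and then $R(\lambda)$ is unchanged. Hence condition 2 is preserved. A law for the reduced modes gives one for $\mathcal M$, as in Part 3 of Theorem 3. We may thus assume $m=1$.

*Step 2: the function $\mathcal I$.* Let $s(k)$ be consistent with two different modes $\theta,\theta'$. A nonzero row of $[A-A',\,B-B']$ then annihilates $z(j)$ for $j\in[k-N,k-1]$.

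By the controller canonical form of $\theta$, the vector $z(j)$ is a fixed invertible linear image of $(y(j),\dots,y(j+n))$ for a scalar sequence $y$. So $\psi(S)y=0$ on the same interval, for a nonzero polynomial $\psi$ of degree at most $n$ that depends only on the pair. It follows that $\psi(S)z=0$ on $[k-N,k-1-n]$.

Let $Q$ be the product of $\lambda^{2p}-1$ and one such $\psi$ for each pair. Set
$$N=\deg Q+n+1,\qquad \mathcal I(s(k))=\|(Q(S)z)(k-N)\|.$$
This function satisfies (a) in Definition 3.

*Step 3: the map $H$.* For $z\in V^\theta_\rho$ and $k\in[0,p-1]$, let $s_z(k)$ and $u_z(k)$ be its short window and its input at time $k$. Define
$$H(k,t,\theta,s_z(k))=u_z(k)-G_\theta(t,z)_k . \tag{12}$$
Since $N\ge\deg Q$, the map $z\mapsto s_z(k)$ is injective on $\bigoplus_\rho V_\rho$. So (12) is well defined and continuous on a finite union of subspaces.

By Lemma 6(a), its values at $t=0$ do not depend on $\theta$. Extend them homogeneously to all $s$. By Lemma 6(b), we may set $H(k,1,\theta,s)=K_\theta x$ for all consistent $s$. A further homogeneous extension, for each $\theta$, defines $H$ for all $t$ and all consistent $s$. This is a tuning path.

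*Step 4: there are no traps.* A trap with $t=1$ is impossible, because $A+BK_\theta$ is Schur stable. Consider one with $t<1$, and shift time so that $\omega^*(k)=k\bmod p$.

For all sufficiently negative $k$ we have $(Q(S)z)(k)=0$, so there $z$ is a nonzero sum of terms $\lambda^k$ with polynomial coefficients. Let $\rho>0$ be the least modulus that occurs, and let $e$ be the highest degree among the terms of that modulus. Then
$$z(k)=|k|^e\big(\bar z(k)+o(\rho^k)\big)\quad\text{as }k\to-\infty,\qquad \bar z(k)=\sum_{|\lambda|=\rho}z_\lambda\lambda^k\not\equiv0 .$$
Boundedness forces $\rho\ge1$.

By recurrence of rotations on a torus, there are multiples $k_i\to-\infty$ of $p$ with $(\lambda/\rho)^{k_i}\to1$ for all these $\lambda$. Along a subsequence, there are integers $n_i$ with $\Lambda^{n_i}|k_i|^e\rho^{k_i}\to c>0$. Then $\Lambda^{n_i}z(k_i+k)\to c\bar z(k)$ for every $k\in\mathbb Z$.

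The limit $c\bar z$ lies in $V^\theta_\rho$ and obeys the law $H$ with parameter $t$ at all times. By (12), $G_\theta(t,\Phi^jc\bar z)=0$ for all $j$, which contradicts Lemma 6(c). Theorem 1 completes the proof. ∎

## 5 Case studies

### 5.1 Reversal of the control direction

Consider the two modes $x(k+1)=ax(k)\pm u(k)$. Their kernels agree only at $\lambda=a$, where $R=-1$. By Theorem 4, a stabilizing continuous law without an auxiliary signal exists exactly when $a\ne1$. For $a=1$, period $2$ suffices.

For $a>1$, a law without an auxiliary signal cannot satisfy $\kappa(cd)=c\kappa(d)$ for all $c>0$. If it did, the variables $a^{-k}z(k)$ would obey a continuous time-invariant law that drives both $1$-opposed modes $(1,\pm1/a)$ to zero. The law of Theorem 4 avoids this by using the logarithm of a growing amplitude as a clock. This device is in the spirit of Nussbaum gains [18].

The test at period $2p$ is not redundant. Let $A=\operatorname{diag}(1,-1)$, with $B=(1,1)^\top$ in one mode and $B=(1,-1)^\top$ in the other. Then $\det R(1)=1$ and $\det R(-1)=-1$. These modes are $2$-opposed but not $1$-opposed, so no continuous time-invariant controller stabilizes both.

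### 5.2 Input-output models

Consider scalar models $a(S)y=b(S)u$ of order $r$, where $a$ is monic of degree $r$, $\deg b<r$, and $a,b$ are coprime. This is the setting of adaptive pole placement [7,10]. The coefficients may switch, and the window now holds inputs and outputs.

**Corollary 1.** *All compact sets of such models admit a stabilizing continuous law driven by $\omega$ if and only if $p(\omega)\ge2r$.*

**Proof.** Use the measured state $(y(k),\dots,y(k-r+1),u(k-1),\dots,u(k-r+1))$, of dimension $2r-1$. The entries of $\nu_\theta$ are the polynomials $\lambda^jb$ and $\lambda^ja$ with $0\le j<r$. They are linearly independent by coprimeness, so this realization is controllable. Sufficiency follows from Theorem 3.

For necessity, it is enough to find a $q$-opposed pair for each $q\le2r-1$. Let $e=\max\{0,r-q\}$. Let $\pi=1$ for odd $q$ and $\pi=(1+\lambda)/2$ for even $q$. Take
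$$a=\lambda^r,\quad b=1,\qquad a'=\lambda^r+c\lambda^e\pi,\quad b'=1+c\lambda^{e+q-r}\pi .$$
These polynomials have the required degrees, and $ab'-a'b=c\lambda^e\pi\,(\lambda^q-1)$. For all but finitely many $c<-1$, the polynomial $b'$ is nonzero at the roots of this product, so $a',b'$ are coprime.

At $\lambda^q=1$ we have $\nu_{\theta'}(\lambda)=b'(\lambda)\nu_\theta(\lambda)$. Moreover $b'(1)=1+c<0$, and $b'(-1)=1$ for even $q$. By (10), the two models are $q$-opposed. ∎

The threshold $2r$ equals the number of unknown coefficients, although the goal is only stabilization.

## 6 Conclusions

We have studied how much external excitation a continuous sliding-window law needs in order to stabilize an unknown, slowly switching linear system from every initial window. The critical period is $n+1$ for single-input systems, and also for randomized designs with several inputs and a bounded number of modes. For a given finite set of modes, two sign tests on pairs decide the question at every period.

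The exact threshold for deterministic laws with several inputs remains open. We have only placed it between $\max\{n+1,m\}$ and $m(n+1)$. Explicit bounds on the window length and the dwell time are also left for future work.

## A Appendix

*Proof of Lemma 2*

Let $O$ be an open ball in which all orbits eventually remain. Every point has a neighborhood that some positive iterate of $P$ maps into $O$. By compactness, $Y=\bigcup_{k\ge0}P^k(\bar O)$ is a finite union of these images. It is thus compact and forward invariant, and every compact set is mapped into $Y$ by all high iterates.

Take a cube $X_0$ with $Y$ in its interior, and $\bar k\geq1$ with $P^{\bar k}(X_0)\subset Y$. Set $X_{\bar k}=X_0$. Going backward, choose compact polyhedra $X_j$, $0<j<\bar k$, with $P^j(X_0)\subset\operatorname{int}X_j$ and $P(X_j)\subset\operatorname{int}X_{j+1}$.

Then $P$ maps the polyhedron $X=\bigcup_jX_j$ into its interior, and a high iterate maps $X$ into the cube $X_0$. So $P$ acts nilpotently on the reduced homology of $X$, and its Lefschetz number is $1$. All fixed points lie in $X$, and the Lefschetz–Hopf theorem gives the claim. ∎

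*Proof of Lemma 3*

Suppose that for every $L$ some trajectory satisfies the hypotheses and has $\|s(k_0+L)\|>\|s(k_0)\|/2$. Let $j_L\in[0,L]$ maximize $\|s(k_0+j)\|$. Along a subsequence, either $j_L\to\infty$ or $j_L$ equals a constant $j$.

In the first case put $k_L=k_0+j_L$. In the second put $k_L=k_0+L$; by (4), the maximum is then at most $2C^j\|s(k_L)\|$. In both cases $k_L-k_0\to\infty$, and $\|s(k)\|/\|s(k_L)\|$ is bounded on $[k_0,k_L]$ uniformly in $L$.

Move $k_L$ to time $0$, and multiply the trajectory by a power of $\Lambda$ so that $1\le\|s(0)\|\le\Lambda$. Along a diagonal subsequence, the modes, the numbers $t(k_0)$, the shifted signals and the samples all converge. The limit is a bounded trajectory on $k\le0$ with $s(0)\ne0$, controlled by $H$ with a constant $t$.

If $t<1$, then for large $L$ we have $t(k)<1$ throughout the segment, so $\mathcal I(s(k))=0$ in the limit. The limit is therefore a trap, which is a contradiction. ∎

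*Proof of Lemma 4*

It suffices to treat $m=1$, since zero columns can be appended to $B$. Let $A_1$ be the cyclic shift on $\mathbb R^q$. Let $(A_0,b_0)$ be a controllable pair of dimension $n-q$ with $A_0$ nilpotent. Take
$$A=A'=\operatorname{diag}(A_1,A_0),\qquad B=(e_1,b_0),\qquad B'=\big(e_1-\tfrac2q\mathbf 1,\ b_0\big),$$
where $e_1$ is the first unit vector and $\mathbf 1$ is the vector of ones.

Each $q$-th root of unity $\lambda$ is a simple eigenvalue of $A$. Let $l_\lambda$ be its left eigenvector, normalized by $l_\lambda B=1$. Then $l_1B'=-1$, and $l_\lambda B'=1$ for $\lambda\ne1$. Both modes are controllable by the Hautus test.

The rows of $\operatorname{adj}(\lambda I-A)$ are multiples of $l_\lambda$. So (10) holds with $\det R(1)=-1$, and with $\det R(\lambda)=1$ at the other roots. ∎

*Proof of Lemma 5*

Label the instant $k$ by the word $(\omega(k-T_1),\dots,\omega(k))$. Since $p(\omega)\ge r$, for large $T_1$ any two instants at a positive distance less than $r$ have different labels.

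Go through the finitely many labels in a fixed order. At each stage, mark every instant with the current label that has no previously marked instant at distance less than $r$. Marked instants are then at least $r$ apart, and every instant is within $r-1$ of a marked one. Hence the gaps lie in $[r,2r-1]$.

The status of $k$ depends only on the values of $\omega$ within a fixed distance of $k$. Delaying all marks by this distance makes the rule causal. ∎

*Proof of Lemma 6*

We repeatedly use the following fact. If $z\in V^\theta_\rho$ and $D_\theta\Phi^jz=0$ for all $j$, then $z=0$. Indeed, such a $z$ is a trajectory of the Schur stable matrix $A+BK_\theta$, while $\rho\geq1$. The same holds for complex $z$.

*The case $\rho>1$.* Let $|z|=\sum\|z_\lambda\|$, so that $|\Phi z|=\rho^p|z|$. Let $h>0$ bound $p\log\rho$ over the finitely many moduli. Choose a continuous periodic function $\varphi$ that vanishes on a closed interval of length $h\deg Q$ and is positive on one of length $h$. Let $\log\Lambda$ be its period, and define
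$$G_\theta(t,z)=tD_\theta z+(1-t)\,\varphi(\log|z|)\,|z|\,e_1,\qquad G_\theta(t,0)=0.$$
Homogeneity, (a) and (b) are clear, as is (c) for $t=1$.

Suppose that (c) fails for some $t<1$. The sequence $j\mapsto D_\theta\Phi^jz$ is a combination of at most $\deg Q$ geometric sequences with nonzero ratios. Hence so is $j\mapsto\varphi(\log|\Phi^jz|)\,|\Phi^jz|$. The latter vanishes at $\deg Q$ consecutive integers, and therefore identically. But it is positive for some $j$, which is a contradiction.

*The case $\rho=1$.* Decompose $z\in V_1$ along the eigenspaces of $\Phi$:
$$z=z_++z_-+\sum_{\operatorname{Im}\mu>0}2\operatorname{Re}z^\mu,\qquad \Phi z_\pm=\pm z_\pm,\quad\Phi z^\mu=\mu z^\mu.$$
Let $E^\pm_\theta$ and $E^\mu_\theta$ be the corresponding real and complex eigenspaces for $V_1^\theta$. The map $D_\theta$ is injective on each of them. Since $\lambda^{2p}-1$ divides $Q$, the spaces $E_\theta^\pm$ have dimension $p$, and $D_\theta$ maps each of them onto $\mathbb R^p$.

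*Nonreal eigenvalues.* Each $E_\theta^\mu$ has dimension at most $p$. A generic complex-linear map from $\sum_\theta E^\mu_\theta$ to $\mathbb C^p$ is therefore injective on every $E_\theta^\mu$. Fix such a map. Injective complex-linear maps form a path-connected set. So there is a path $L^\mu_\theta(t)$ of injective maps on $E_\theta^\mu$ that starts at this common map and ends at $D_\theta$.

*Orientations.* We claim that if $E^+_\theta=E^+_{\theta'}$, then $\det(D_{\theta'}D_\theta^{-1})>0$, where both maps are restricted to this space. We also claim that if, in addition, $E^-_\theta=E^-_{\theta'}$, the same holds on $E_\theta^-$.

The complexification of $E_\theta^\pm$ has the basis $\nu_\theta(\lambda)\lambda^k$, where $\lambda^p=\pm1$. Moreover $[-K_\theta,\ 1]\,\nu_\theta(\lambda)=\chi_\theta(\lambda)$, the characteristic polynomial of $A+BK_\theta$. By (10),
$$\det(D_{\theta'}D_\theta^{-1})=\prod_{\lambda^p=\pm1}\det R(\lambda)\,\frac{\chi_{\theta'}(\lambda)}{\chi_\theta(\lambda)} .$$
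Both polynomials are real, monic of degree $n$ and Schur stable. Their ratio is thus positive at $\lambda=\pm1$, and the nonreal $\lambda$ occur in conjugate pairs. So the sign is that of $\prod\det R(\lambda)$. The product over $\lambda^p=1$ is positive because the modes are not $p$-opposed. The product over $\lambda^p=-1$ is then positive because they are not $2p$-opposed. This proves both claims.

*Eigenvalues $\pm1$.* Fix a $\Phi$-invariant Euclidean norm. Let $\Sigma_\theta$ and $\Sigma_\theta^+$ be the unit spheres of $E^+_\theta\oplus E_\theta^-$ and $E_\theta^+$. Call a continuous map $\Gamma=(\Gamma^+,\Gamma^-)$ into $(\mathbb R^p\times\mathbb R^p)\setminus\{0\}$ *symmetric* if $\Gamma^+$ is even and $\Gamma^-$ is odd in $z_-$. The map $\Gamma_\theta=(D_\theta z_+,D_\theta z_-)$ is symmetric on $\Sigma_\theta$.

We construct one symmetric map $\Gamma$ on $\bigcup_\theta\Sigma_\theta$ whose restriction to each $\Sigma_\theta$ is homotopic to $\Gamma_\theta$ through symmetric maps. Triangulate the union $\Phi$-invariantly, with all these spheres as subcomplexes. After subdivision, the simplices not contained in $\{z_-=0\}$ are exchanged in pairs by $\Phi$. We use the homotopy extension property and the fact that $\mathbb R^j\setminus\{0\}$ is $(j-2)$-connected [22].

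First define $\Gamma$ on the spheres $\Sigma^+_\theta$, one at a time. Here $\Gamma^-=0$.

- If $\Sigma^+_\theta$ equals an earlier sphere $\Sigma^+_{\theta'}$, the first orientation claim gives a homotopy from $D_{\theta'}$ to $D_\theta$. Nothing more is needed.
- Otherwise, $\Gamma$ is already defined only on a union of proper subspheres, of dimension at most $p-2$ and empty if $p=1$. On this set any two maps into $\mathbb R^p\setminus\{0\}$ are homotopic. The homotopy extension property then extends $\Gamma$ to a map on $\Sigma_\theta^+$ homotopic to $\Gamma_\theta$.

Next treat the spheres $\Sigma_\theta$, one at a time.

- If $\Sigma_\theta$ equals an earlier sphere, the two orientation claims give the required symmetric homotopy.
- Otherwise, $\Gamma$ is already defined on the union $Y$ of $\Sigma^+_\theta$ and some proper invariant subspheres, and $\dim Y\le2p-2$. A homotopy from $\Gamma_\theta$ to $\Gamma$ is available on $\Sigma_\theta^+$. Extend it over $Y$ in order of increasing dimension, choosing it on one simplex of each pair and reflecting it to the other. This is possible because $\mathbb R^{2p}\setminus\{0\}$ is $(2p-2)$-connected. Then apply the homotopy extension property, again pair by pair, to extend it over $\Sigma_\theta$. Its final map defines $\Gamma$ there.

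*Conclusion.* Let $\Gamma_{\theta,t}$ be the symmetric homotopy from $\Gamma$ to $\Gamma_\theta$, extended to $E_\theta^+\oplus E_\theta^-$ by positive homogeneity. Define
$$G_\theta(t,z)=\Gamma^+_{\theta,t}(z_+,z_-)+\Gamma^-_{\theta,t}(z_+,z_-)+\sum_{\operatorname{Im}\mu>0}2\operatorname{Re}\big(L_\theta^\mu(t)z^\mu\big).$$
Properties (a) and (b) hold by construction. Replacing $z$ by $\Phi^jz$ multiplies $\Gamma^+_{\theta,t}$, $\Gamma^-_{\theta,t}$ and $L_\theta^\mu(t)z^\mu$ by $1$, $(-1)^j$ and $\mu^j$, respectively. Distinct geometric sequences are linearly independent. So if $G_\theta(t,\Phi^jz)=0$ for all $j$, each of these terms vanishes, and $z=0$. This proves (c). ∎
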